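# Concavity Cuts Need Not Terminate on Linear Maxmin and 0–1 Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audet, Hansen, Jaumard, and Savard embedded a branch-and-bound algorithm for mixed 0–1 programming in one for linear bilevel programming, and asked about the analogue for cutting planes. Their penalty reformulation yields a linear maxmin problem, for which the classical cutting-plane method is Tuy's pure concavity-cut algorithm. Its finite termination has, to our knowledge, remained open. We give an instance with three leader variables and one follower variable on which it never stops, for every tolerance in $[0,4]$ and every local search. Three is the least dimension in which this can happen. With zero tolerance, the algorithm also never stops on the reformulation of an infeasible 0–1 program with four variables, whatever the penalty constant. Hence no finite mixed 0–1 algorithm is embedded in it through that reformulation. Finally, we show that Konno's variant, which cuts both polytopes of a bilinear program, need not stop either.

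**Key Words.** Bilevel programming, linear maxmin problem, concavity cuts, embedded algorithms, finite convergence.

## 1. Introduction

Audet et al. (Ref. 1) call one algorithm *embedded* in another, through a mapping between problems, if for every instance the subproblems generated by the second are the images of those generated by the first. They prove such an embedding between branch-and-bound algorithms for mixed 0–1 programming (MIP) and linear bilevel programming (BLP). They then ask whether cutting-plane algorithms for MIP are embedded in cutting-plane algorithms for BLP.

One of their reformulations, denoted MIP $\Rightarrow$ BLP, penalizes fractional values and produces a linear maxmin problem (LMM). An LMM amounts to maximizing a convex function over a polytope, so the concavity cuts of Tuy (Ref. 2) apply to it. Konno (Ref. 3) uses these cuts on both polytopes of the equivalent bilinear program; see also Refs. 4–5. MIP has finite cutting-plane algorithms, such as that of Balas et al. (Ref. 6). One of them can be embedded in the concavity-cut algorithm only if the latter stops on every reformulated instance.

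Whether the concavity-cut algorithm always stops is an old question. Horst and Tuy (Ref. 7, Chapter V) prove termination under an additional boundedness condition on the cuts. Majthay and Whinston (Ref. 8) and Sherali and Shetty (Ref. 9) enforce it by adding cuts of other kinds. Porembski (Ref. 10) does so by modifying the cut, and records that finite convergence of the unmodified algorithm had been neither proved nor disproved. We know of no later resolution.

The closest negative results concern other algorithms. Zwart (Ref. 11) gives infinite runs of Ritter's cutting-plane method and of Tuy's cone-splitting method. Sen and Sherali (Ref. 12) and Gurlitz and Jacobsen (Ref. 13) give examples of nonconvergence for cuts of Tuy's type when the nonconvexity lies in the constraints. There, the vertex to be cut is selected by a separate linear objective. Here, one function both selects the vertex and defines the cut, and every cut reaches or passes all neighbors of that vertex. Our examples resemble the earlier setting in that the objective is affine near the vertices visited.

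We answer the question in the negative, in three forms.

(i) There is an LMM with three leader variables and one follower variable on which every run is infinite, for every tolerance $\epsilon\in[0,4]$. In two dimensions, the algorithm always stops.

(ii) For $\epsilon=0$ and every penalty constant, every run is infinite on the reformulation of an infeasible 0–1 program with four variables. On a feasible variant, the run produced by a natural warm-start rule never finds the 0–1 solution.

(iii) For every $\epsilon\in[0,1)$, there is a bilinear program with six variables on each side on which every run of the two-sided algorithm is infinite.

In all these runs, the vertices are nondegenerate and the edge extensions are finite, so the cuts are uniquely determined.

Section 2 states the problems and Section 3 the algorithms. The instances are constructed in Section 4, which closes with a numerical trace. Section 5 discusses the scope of the results.

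## 2. Formulations

**2.1. Linear Maxmin Problem.** In an LMM, the leader and the follower have opposite objectives, and the leader's constraints do not involve the follower's variables. We write it as

$$
\text{(LMM)}\qquad \max_{x\in P}F(x),\qquad F(x)=c^{T}x+\min_y\{d^{T}y: Ax+By\le b\},
$$

where $P$ is a polytope. In all our instances, the inner minimum is finite for every $x$. Thus $F$ is convex and piecewise linear on the whole space.

Replacing the inner problem by its dual gives a disjoint bilinear program,

$$
\text{(BIL)}\qquad \max\{\varphi(x,x'): x\in X,\ x'\in X'\},
$$

where $\varphi$ is affine in each argument. Conversely, if $X$ and $X'$ are nonempty polytopes, dualizing the maximization over $x'$ turns BIL into an LMM.

**2.2. Penalty Reformulation of a 0–1 Problem.** Let $U\subseteq[0,1]^n$ be a polytope, and consider the instance of MIP with zero objective and constraints $u\in U\cap\{0,1\}^n$. Reformulation MIP $\Rightarrow$ BLP (Ref. 1, Proposition 3.1, following Vicente et al., Ref. 14) introduces a follower who maximizes $\sum_i y_i$ subject to $y\le u$ and $y\le\mathbf 1-u$. The leader pays $L\sum_i y_i$, where $L>0$. The result is the LMM

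$$
\max_{u\in U}F_L(u),\qquad F_L(u)=-L\sum_{i=1}^n\min\{u_i,1-u_i\}. \tag{1}
$$

As the original objective is zero, every $L>0$ is valid. If $U$ contains 0–1 points, they are exactly the optimal solutions of (1). Otherwise, the optimal value is negative.

## 3. Cutting-Plane Algorithms

**3.1. Concavity Cuts.** The following is the pure concavity-cut algorithm with tolerance $\epsilon\ge0$, stated for maximization.

**Algorithm AL(LMM).**

Step a. Initialization. Set $P_0=P$, $k=0$, and the incumbent value $\gamma=-\infty$.

Step b. Local Search. Select a vertex $x^k$ of $P_k$ such that no adjacent vertex has a larger value of $F$. Set $\gamma=\max\{\gamma,F(x^k)\}$.

Step c. Extension. Let $d^1,\dots,d^n$ be the edge directions at $x^k$, where $n=\dim P_k$. With $\Gamma=\gamma+\epsilon$, compute
$$\theta_j=\sup\{\theta\ge0: F(x^k+\theta d^j)\le\Gamma\}.$$
For $x=x^k+\sum_j\xi_jd^j$, define $\psi(x)=\sum_j\xi_j/\theta_j$, with $1/\infty=0$.

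Step d. Cut. If $\psi\le1$ on $P_k$, stop: the incumbent is $\epsilon$-optimal. Otherwise, set $P_{k+1}=P_k\cap\{\psi\ge1\}$, increase $k$ by one, and return to Step b.

We call $x^k+\theta_jd^j$ an *extension point*, and $\psi\ge1$ the *cut at level* $\Gamma$. A *run* is an execution with some sequence of choices in Step b. Step c needs a convention at vertices with more than $n$ edges, but no such vertex is selected below.

**Proposition 3.1.** If $P$ is a polygon with $m$ vertices, then AL(LMM) stops within $m-2$ iterations.

**Proof.** By Step b and convexity, $F\le\Gamma$ on both edges at $x^k$. Hence $\psi\le1$ at $x^k$ and at its two neighbors. If $P_k$ is a triangle, the algorithm stops. If it does not stop, the vertices of $P_{k+1}$ are those of $P_k$ with $\psi>1$, together with two points on the line $\psi=1$. The number of vertices therefore decreases. □

**3.2. Cuts on Both Polytopes.** The two-sided algorithm for BIL maintains polytopes $X_k$, $X'_k$ and the convex functions

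$$
F_k(x)=\max_{x'\in X'_k}\varphi(x,x'),\qquad G_k(x')=\max_{x\in X_k}\varphi(x,x').
$$

A pair $(x,x')\in X_k\times X'_k$ is *stationary* if $\varphi(x,x')=F_k(x)=G_k(x')$.

**Algorithm AL(BIL).**

Step a. Initialization. Set $X_0=X$, $X'_0=X'$, $k=0$, and $\gamma=-\infty$.

Step b. Local Search. Select a stationary pair of vertices $(x,x')$ such that no neighbor of $x$ improves $F_k$, and no neighbor of $x'$ improves $G_k$, by more than $\epsilon$. Set $\gamma=\max\{\gamma,\varphi(x,x')\}$.

Step c. Cuts. Compute the cut at level $\gamma+\epsilon$ for $F_k$ at $x$, for $G_k$ at $x'$, or for both. In the last case, the function defining the second cut may use the polytope already reduced by the first. Stop if either cut passes the stopping test of AL(LMM). Otherwise, add the cuts, increase $k$ by one, and return to Step b.

## 4. Nonterminating Instances

**4.1. A Family of Polytopes Preserved by the Cut.** Each instance contains two inequalities $t\le\alpha p$ and $t\le\beta q$. The algorithm tightens them in turn, but never reaches $t\le0$.

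The variables are $x=(p,q,t,r)$, where $p,q,t\in\mathbb R$ and $r\in\mathbb R^{n_r}$. Put $s=1-\sum_i r_i$. The vector $r$ is needed only in Section 4.4; elsewhere, $n_r=0$ and $s=1$. Fix $a_1,a_2\in[20,21]$ and $\alpha_0>0$, and define

$$
\begin{aligned}
W&=\{x: 2p+q\le a_1s,\ \ p+2q\le a_2s,\ \ r\ge0\},\\
Z(\alpha,\beta)&=\{x\in W: t\le\alpha p,\ \ t\le\beta q\}.
\end{aligned}
$$

A pair $(\alpha,\beta)$ is *admissible* if

$$
0<\alpha\le\alpha_0,\qquad 0<\beta\le2\alpha_0,\qquad
\kappa:=\frac{\max\{\alpha,\beta\}}{\min\{\alpha,\beta\}}\in[3/2,3].
$$

For an admissible pair with $\alpha<\beta$, define

$$
x(\alpha,\beta)=\frac{a_1}{2\kappa+1}\,(\kappa,1,\beta,0),\qquad
g(\lambda)=\frac{a_1}{\lambda+2}\,(1,\lambda,\alpha,0).
$$

When $\beta<\alpha$, exchange $(p,\alpha,a_1)$ with $(q,\beta,a_2)$ in these two formulas and in the two lemmas below. In both cases, the $t$-coordinate of $g(\lambda)$ is positive and at most $\alpha_0\max\{a_1,a_2\}/(\lambda+2)$.

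Let $w^i$ be the point with $r_i=1$ and all other coordinates zero. Put

$$
S=\{0,\ (a_1/2,0,0,0),\ (0,a_2/2,0,0),\ w^1,\dots,w^{n_r}\}.
$$

**Lemma 4.1.** Let $(\alpha,\beta)$ be admissible, with $\alpha<\beta$. Then $x(\alpha,\beta)$ is a nondegenerate vertex of $Z(\alpha,\beta)$, and its edges are directed toward

$$
0,\qquad (a_1/2,0,0,0),\qquad (0,a_1,0,0),\qquad w^1,\dots,w^{n_r}. \tag{2}
$$

It is the unique maximizer of $t$ over $Z(\alpha,\beta)$, and it satisfies

$$
r=0,\qquad t>0,\qquad \min\{p,q\}\ge20/7,\qquad p+q\ge80/7. \tag{3}
$$

**Proof.** At $x(\alpha,\beta)$,
$$p+2q=a_1\frac{\kappa+2}{2\kappa+1}\le21\cdot\frac78<a_2,$$
and the other $3+n_r$ inequalities are tight. Each point in (2) satisfies one of these strictly and the rest with equality. In the order listed, the strict ones are $2p+q\le a_1s$, $t\le\alpha p$, $t\le\beta q$, and $r_i\ge0$. The tight inequalities are therefore linearly independent, and the edges are as claimed.

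All points in (2) have $t=0$, so $t$ decreases strictly along every edge. Finally, (3) follows from $a_1\ge20$ and $\kappa\le3$. □

Now let $Q$ be a polyhedron with the following properties.

(Q1) We have $p,q>0$ on $Q\cap W$, and $Q\cap Z(\alpha_0,2\alpha_0)$ is bounded.

(Q2) The inequalities defining $Q$ are strict at every point of $Z(\alpha_0,2\alpha_0)$ satisfying (3).

Write $P(\alpha,\beta)=Q\cap Z(\alpha,\beta)$. For an admissible pair, (Q2) applies to $x(\alpha,\beta)$. Hence Lemma 4.1 also holds with $P(\alpha,\beta)$ in place of $Z(\alpha,\beta)$.

**Lemma 4.2.** Let $(\alpha,\beta)$ be admissible. Suppose that a finite convex function $F$ and a number $\Gamma$ satisfy:

(F1) $F\le\Gamma$ at $x(\alpha,\beta)$, and $F<\Gamma$ at its neighbors in $P(\alpha,\beta)$;

(F2) $F=\Gamma$ on $S$;

(F3) $F(g(3/2))<\Gamma\le F(g(3))$.

Then all extension points of $x(\alpha,\beta)$ at level $\Gamma$ are finite, and the stopping test fails. The cut transforms $P(\alpha,\beta)$ into $P(\alpha',\beta')$ for another admissible pair.

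**Proof.** Take $\alpha<\beta$ and write $\bar x=x(\alpha,\beta)$.

Consider an edge directed toward a point $z$ of (2) other than $(0,a_1,0,0)$. Then $z\in S$, and $q=t=0$ at $z$. By (Q1), the neighbor of $\bar x$ on this edge lies strictly between $\bar x$ and $z$. We have $F<\Gamma$ at this neighbor and $F(z)=\Gamma$. By convexity, $F\le\Gamma$ on $[\bar x,z]$ and $F>\Gamma$ beyond $z$. Thus $z$ is the extension point.

The remaining ray starts at $\bar x=g(1/\kappa)$ and passes through the points $g(\lambda)$ as $\lambda$ increases. By (F3) and convexity, its extension point is $g(\lambda)$ for some $\lambda\in(3/2,3]$.

Put $\beta'=\alpha/\lambda$. All extension points lie on the hyperplane $t=\beta'q$, while $t=\beta q>\beta'q$ at $\bar x$. The cut is therefore

$$t\le\beta'q.$$

Since $q>0$ on $Q\cap W$, it makes $t\le\beta q$ redundant. The new polytope is $P(\alpha,\beta')$, and the pair $(\alpha,\beta')$ is admissible, with ratio $\lambda$.

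By (Q2), a small decrease in the $t$-coordinate of $x(\alpha,\beta')$ gives a point of $P(\alpha,\beta)$ that satisfies the cut strictly. Hence the stopping test fails. □

**4.2. Linear Maxmin Problem.** Consider the instance

$$
\begin{aligned}
\max_{p,q,t}\ \min_y\quad&\{y:\ y\ge t,\ \ y\ge8-10p,\ \ y\ge8-20q,\ \ y\ge10p+10q-142\},\\
\text{s.t.}\quad&2p+q\le20,\qquad p+2q\le20,\\
&t\le p,\qquad t\le2q,\\
&p\ge1,\qquad q\ge1,\qquad t\ge-1.
\end{aligned} \tag{4}
$$

**Theorem 4.1.** For every $\epsilon\in[0,4]$, algorithm AL(LMM) has exactly one run on instance (4), and this run is infinite.

**Proof.** The objective is
$$F=\max\{t,\ 8-10p,\ 8-20q,\ 10p+10q-142\}.$$
On the feasible polytope $P_0$, we have $p+q\le40/3$. The last three terms are then at most $-2$, $-12$, and $-26/3$, so $F=t$ on $P_0$. Step b must therefore select a maximizer of $t$ at each iteration. The first is $(8,4,8)$. Hence $\gamma=8$ and $\Gamma=8+\epsilon$ throughout.

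Put $\eta=\epsilon/10\in[0,2/5]$, and translate the variables:
$$\hat p=p+\eta,\qquad \hat q=q+\eta/2,\qquad \hat t=t+\eta.$$
In these coordinates, $P_0=P(1,2)$, with
$$
\alpha_0=1,\qquad a_1=20+5\eta/2,\qquad a_2=20+2\eta,
$$
$$
Q=\{\hat p\ge1+\eta,\ \ \hat q\ge1+\eta/2,\ \ \hat t\ge-1+\eta\}.
$$
We have $20\le a_2\le a_1\le21$, and (Q1)–(Q2) hold. With $m=a_1-5\in[15,16]$, the objective becomes
$$F=\max\{\hat t-\eta,\ \ \Gamma-10\hat p,\ \ \Gamma-20\hat q,\ \ \Gamma+10(\hat p+\hat q-m)\}.$$

Suppose that $P_k=P(\alpha,\beta)$ for an admissible pair. By Lemma 4.1, Step b selects $x(\alpha,\beta)$. Its neighbors have smaller values of $t$, so (F1) holds.

At each point of $S$, the second or third term of $F$ equals $\Gamma$, and no term exceeds $\Gamma$. This gives (F2).

At $g(3/2)$, we have $\hat t\le6$, $\hat p,\hat q>0$, and $\hat p+\hat q\le5a_1/7<m$, so $F<\Gamma$. At $g(3)$, we have $\hat p+\hat q\ge4a_2/5\ge16\ge m$, so $F\ge\Gamma$. This gives (F3).

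The result follows from Lemma 4.2 by induction on $k$. □

Any larger tolerance is covered by scaling the objective. By Proposition 3.1, the dimension cannot be reduced.

**4.3. Reformulated 0–1 Problem.** We next realize the same cuts with the objective (1). Define

$$
\begin{aligned}
h_1&=10-p-q-72t, & h_2&=p-6q-100t,\\
h_3&=q-6p-100t, & h_4&=6p+6q-80-78t,
\end{aligned}
$$

and set $u_i=1/2+h_i/140$ for $i=1,\dots,4$. Note that

$$h_1+h_2+h_3+h_4=-70-350t. \tag{5}$$

The affine map $(p,q,t)\mapsto u$ is injective: (5) determines $t$, then $h_1$ determines $p+q$, and $h_2-h_3=7(p-q)$.

Take $a_1=a_2=20$. For $L>0$ and $0\le\epsilon<L/7$, put
$$\alpha_0=(1-7\epsilon/L)/140.$$
Consider the two polyhedra

$$
\begin{aligned}
Q^{\rm I}&=\{p+q\ge11,\ \ t\ge0\},\\
Q^{\rm II}&=\{p+q\ge11,\ \ p+q\ge11-t,\ \ 2p+q\le20+2t,\ \ p+2q\le20+2t\}.
\end{aligned}
$$

Let $P^{\rm I}$, $P^{\rm II}$ be their intersections with $Z(\alpha_0,2\alpha_0)$. Let $U^{\rm I},U^{\rm II}\subset\mathbb R^4$ be the images of these polytopes. For $\epsilon=0$, neither image depends on $L$.

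**Theorem 4.2.** Let $L>0$ and $0\le\epsilon<L/7$. Both $U^{\rm I}$ and $U^{\rm II}$ lie in $[0,1]^4$, and the following statements hold for problem (1).

(i) The polytope $U^{\rm I}$ contains no 0–1 point. Algorithm AL(LMM) has exactly one run on it, and this run is infinite.

(ii) The polytope $U^{\rm II}$ contains exactly one 0–1 point. Select the first vertex by minimizing $\sum_iu_i$, and each later vertex by maximizing the affine piece of $F_L$ active at the preceding one. These choices satisfy Step b and give an infinite run. Its incumbent value remains $-19L/14-\epsilon$, whereas the optimal value is $0$.

**Proof.** Let $T$ be the triangle with vertices $(9,2)$, $(2,9)$, and $(20/3,20/3)$. It is defined by $p+q\ge11$ and the two inequalities of $W$. Both choices of $Q$ satisfy (Q1)–(Q2).

On $P^{\rm I}$, we have $(p,q)\in T$ and $0\le t\le8\alpha_0\le2/35$. Evaluation at the vertices of $T$ gives
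$$-58\le h_i\le0,\qquad i=1,\dots,4.$$
Thus $0<u_i\le1/2$ on $U^{\rm I}$, which contains no 0–1 point.

The part of $P^{\rm II}$ with $t\ge0$ is $P^{\rm I}$. The part with $t\le0$ is the pyramid with base $T\times\{0\}$ and apex $(6,6,-1)$. The apex maps to $u=(1,1,1,1)$. Hence $U^{\rm II}\subseteq[0,1]^4$, and this is its only 0–1 point.

Put $N=\sum_i|h_i|$. Then
$$F_L=L(N/140-2).$$
Running the algorithm on $F_L$ with tolerance $\epsilon$ is the same as running it on $N$, in the variables $(p,q,t)$, with tolerance $140\epsilon/L$. By (5),
$$N=70+350t\qquad\text{on }P^{\rm I}.$$

Suppose that the current polytope is $P(\alpha,\beta)$ for an admissible pair. In case (i), Step b must select $x(\alpha,\beta)$.

In case (ii), all $h_i$ are negative at every vertex of the form $x(\alpha,\beta)$, so the active piece there is $70+350t$. By (5), minimizing $\sum_iu_i$ also amounts to maximizing $t$. The stated rule therefore selects $x(\alpha,\beta)$ as well. By (2) and (Q1), its neighbors have $t>0$. They thus lie in $P^{\rm I}$ and have smaller values of $N$, so the choice satisfies Step b.

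In both cases, the incumbent value of $N$ remains $70+2800\alpha_0$. The level is
$$\Gamma=70+2800\alpha_0+140\epsilon/L=90,$$
and (F1) holds.

The function $N$ is symmetric in $p$ and $q$, and
$$N(0,0,0)=10+0+0+80=90,\qquad N(10,0,0)=0+10+60+20=90.$$
This gives (F2).

Up to symmetry, $g(3/2)=(40/7,60/7,t)$ with $0<t\le2/49$. At this point, $h_1,h_2,h_3<0<h_4$, and
$$N=570/7+194t\le4378/49<90.$$
At $g(3)=(4,12,t)$, where $t>0$,
$$N\ge-h_1-h_2-h_3+h_4=102+194t>90.$$
This gives (F3).

By Lemma 4.2 and induction, both runs are infinite. The incumbent value of $F_L$ is $L(90/140-2)-\epsilon=-19L/14-\epsilon$. □

**Corollary 4.1.** Consider any algorithm for MIP that generates finitely many subproblems on every instance, feasible or not. It is not embedded in AL(LMM), with $\epsilon=0$, through reformulation MIP $\Rightarrow$ BLP. This holds however the constant $L>0$ is chosen from the data.

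**Proof.** Apply the algorithm to the instance defined by $U^{\rm I}$. Under an embedding, every subproblem generated by AL(LMM) would be the image of one of finitely many subproblems. By Theorem 4.2(i), AL(LMM) generates an infinite, strictly decreasing sequence of polytopes. □

**4.4. Cuts on Both Polytopes.** In AL(BIL), a cut on one polytope can lower the function used on the other, and so deepen later cuts. We use the variables $r$ to ensure that the values in (F2) are attained at points that are never cut off.

Take $n_r=3$ and $a_1=a_2=20$, and write $\sigma=r_1+r_2+r_3=1-s$. For $\epsilon\in[0,1)$, put $\alpha_0=(1-\epsilon)/16$ and

$$
Q=\{\sigma\le1/20,\ \ p\ge s,\ \ q\ge s,\ \ -21s\le t\le1-20\sigma\}.
$$

By Lemma 4.1, $t\le8\alpha_0\le1/2$ on $Z(\alpha_0,2\alpha_0)$. It follows that (Q1)–(Q2) hold. Define

$$
\omega_1(x)=s-2p,\qquad \omega_2(x)=s-2q,\qquad \omega_3(x)=\tfrac65(p+q)-17s.
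$$

On $Q\cap W$, we have $s\le p,q\le19s/2$ and $p+q\le40s/3$. Hence

$$-18s\le\omega_i(x)\le-s,\qquad i=1,2,3. \tag{6}$$

The instance has $X=X'=P(\alpha_0,2\alpha_0)$ and

$$
\varphi(x,x')=t(2s'-1)+t'(2s-1)+20\sum_{i=1}^3\big[r_i'\,\omega_i(x)+r_i\,\omega_i(x')\big], \tag{7}
$$

where primes denote the coordinates of $x'$.

**Lemma 4.3.** For admissible pairs $(\alpha,\beta)$ and $(\alpha',\beta')$, the only stationary pair of $\varphi$ on $P(\alpha,\beta)\times P(\alpha',\beta')$ is $(x(\alpha,\beta),x(\alpha',\beta'))$. It is also the unique global maximizer.

**Proof.** Let $(x,x')$ be stationary. The function $\varphi$ increases strictly with $t$, and replacing $t$ by $0$ preserves feasibility. Hence $t\ge0$, and likewise $t'\ge0$.

Put $\tilde x=(p/s,q/s,t/s,0)$. By homogeneity, $\tilde x\in Z(\alpha,\beta)$, and its $t$-coordinate lies in $[0,1/2]$. Thus $\tilde x\in P(\alpha,\beta)$. Moreover, $x$ is the convex combination
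$$x=s\tilde x+\sum_ir_iw^i.$$
All $\omega_j$ vanish at $w^i$. Using (6) and $\sigma'\le1/20$, we obtain
$$
\varphi(w^i,x')=-t'+20\,\omega_i(x')\le-19,\qquad
\varphi(\tilde x,x')\ge20\sum_ir_i'\,\omega_i(\tilde x)\ge-18.
$$
If $r\ne0$, then $\varphi(\tilde x,x')>\varphi(x,x')$, contrary to stationarity. Hence $r=0$, and likewise $r'=0$.

When $r=r'=0$, we have $\varphi=t+t'$. Lemma 4.1 now identifies $x$ and $x'$. The last assertion holds because a global maximizer exists and is stationary. □

**Theorem 4.3.** For every $\epsilon\in[0,1)$, every run of AL(BIL) on the corresponding instance (7) is infinite.

**Proof.** We show by induction that both polytopes retain the form $P(\alpha,\beta)$, each with its own admissible pair. Lemma 4.3 then determines the choice in Step b. The first pair has value $16\alpha_0=1-\epsilon$, so $\Gamma=1$ throughout.

Since $\varphi$ is symmetric, it suffices to verify the hypotheses of Lemma 4.2 for
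$$F(x)=\max\{\varphi(x,x'):x'\in P(\alpha',\beta')\},$$
where $(\alpha',\beta')$ is any admissible pair. This covers all the options in Step c.

By Lemma 4.3, $x(\alpha,\beta)$ is the unique maximizer of $F$ on $P(\alpha,\beta)$, and its value is at most $1$. This gives (F1).

Let $z^i$ be the point with $r_i=1/20$, the other components of $r$ zero, $p=q=19/20$, and $t=0$. It belongs to every $P(\alpha',\beta')$. If $x$ is one of $0$, $(10,0,0,0)$, and $(0,10,0,0)$, then $\max_i\omega_i(x)=1$. Therefore
$$\varphi(x,x')=t'+20\sum_ir_i'\,\omega_i(x)\le t'+20\sigma'\le1,$$
with equality at a suitable $z^i$. At $x=w^i$,
$$\varphi(w^i,x')=-t'+20\,\omega_i(x')\le21s'-20s'\le1.$$
Equality holds at $x'=(1,1,-21,0)$ for $i=1,2$, and at $x'=(20/3,20/3,-21,0)$ for $i=3$. These points also belong to every $P(\alpha',\beta')$. This gives (F2).

At $x=g(3/2)$, we have $0<t\le5/14$, $\omega_1,\omega_2<0$, and $\omega_3=1/7$. Since $t'\le1/2$ and $t'+20\sigma'\le1$,
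$$
\varphi(x,x')\le\frac5{14}+t'+\frac{20\sigma'}7
=\frac5{14}+\frac67t'+\frac{t'+20\sigma'}7\le\frac{13}{14}.
$$
At $x=g(3)$, we have $\omega_3=11/5$, so $F(x)\ge\varphi(x,z^3)\ge11/5$. This gives (F3), and Lemma 4.2 completes the induction. □

**4.5. Example.** We trace AL(LMM) on instance (4) with $\epsilon=0$. The incumbent value is $8$ from the first iteration on.

| $k$ | Vertex $x^k$ | Extension points | Cut |
|---|---|---|---|
| 0 | $(8,4,8)$ | $(0,0,0),\ (10,0,0),\ (5,10,5)$ | $t\le q/2$ |
| 1 | $(4,8,4)$ | $(0,0,0),\ (0,10,0),\ (10,5,5/2)$ | $t\le p/4$ |
| 2 | $(8,4,2)$ | $(0,0,0),\ (10,0,0),\ (5,10,5/4)$ | $t\le q/8$ |
| 3 | $(4,8,1)$ | $(0,0,0),\ (0,10,0),\ (10,5,5/8)$ | $t\le p/16$ |

Each row is the image of the preceding one under $(p,q,t)\mapsto(q,p,t/2)$. Every cut removes the current vertex and its three neighbors. Nevertheless, the part of $P_0$ with $-1\le t\le0$ survives all the cuts, although its objective values are at least $8$ below the incumbent.

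## 5. Discussion

Corollary 4.1 marks a limit of the embedding theorem of Ref. 1: it has no counterpart for finite cutting-plane algorithms, the penalty reformulation, and pure concavity cuts. Raising the penalty constant does not help. The corollary says nothing against embeddings through the other reformulation of Ref. 1, which imposes integrality by first-level constraints, or into algorithms using the disjunctive cuts of Audet et al. (Ref. 15).

Theorems 4.1 and 4.3 show that some additional device, such as those of Refs. 8–10, is needed to guarantee termination. A better formula based on the same cone and level set is not enough. Indeed, when all extension points are finite, the closed convex hull of the part of the cone outside the level set is exactly the part retained by the concavity cut.

The constructions have limits. They use the values that the follower's problem assigns to $F$ outside the feasible polytope, and another convex extension of $F$ may give other cuts. The 0–1 instance on which every run fails is infeasible, while failure on the feasible one is proved only for the stated selection rule. Finally, the proofs require certain edges to meet a corner of the level set exactly. We have not shown that nontermination persists under arbitrary small perturbations of the data, or that it can occur for a strictly convex objective.
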